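\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Proper efficiency and scalarization in multi-objective optimization: Almost every reference point and sharp trade-off bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the solutions of a general scalarization of a multi-objective problem are properly efficient. A theorem of Zamani and Soleimani-damaneh asserts this whenever the regular subgradients of the scalarizing function have a common positive lower bound. We show that the assertion is false as stated, and that it holds for almost every reference point under a weaker assumption. If each regular subgradient is positive, and the problem has at least one properly efficient solution, then for almost every reference point all optimal solutions are properly efficient. No convexity, continuity or compactness is required. We also prove that a common lower bound $\epsilon$ is equivalent to efficiency of the optimal solutions together with an estimate of order $1/(\epsilon M)$ for the measure of the reference points, along a line, which yield trade-offs larger than $M$. The rate is optimal, and any null subset of a segment can be exceptional. Finally, we characterize the scalarizing functions which guarantee a given trade-off bound at every reference point.
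\end{abstract}

\section{Introduction}

Let $X$ be a nonempty set, let $f:X\to\R^p$ with $p\ge2$, and consider the problem
\begin{align}\label{MO}
\nonumber &\min\ f(x)\\
&\ \text{s.t.}\ x\in X.
\end{align}
A point $\bar x\in X$ is efficient if no feasible point is at least as good in all objectives and better in one. It is properly efficient if, in addition, its trade-offs are bounded \cite{Geo}. In practice such points are sought by minimizing $g(f(x)-a)$, where $g$ is a scalarizing function and $a\in\R^p$ is a reference point \cite{Eh}.

It is therefore important to know which functions $g$ produce properly efficient solutions. Positive weighted sums do \cite{Geo}, and so do several sublinear functions \cite{Kal,Kas}. Weidner \cite{Wei} treats convex functions: if $f(X)$ is closed and \eqref{MO} has a properly efficient solution, then the minimizers of continuous, convex, strictly monotone functions are properly efficient. Zamani and Soleimani-damaneh \cite[Theorem 3.1]{ZS} proposed a criterion without convexity. It asserts proper efficiency whenever $g$ is lower semi-continuous on a closed convex set containing $f(X)$ and its regular subgradients are bounded below by one positive vector. (We refer throughout to the arXiv version of \cite{ZS}; we have not compared it with the journal version.)

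That assertion cannot be strengthened literally, because it is false, even for a compact convex problem (Example \ref{E1}). We prove instead that its conclusion holds for almost every reference point, and that the common lower bound is not needed for this (Theorem \ref{T1}). The only condition on \eqref{MO} is one that is necessary for a properly efficient solution to exist. We then determine what the common lower bound does provide. It is equivalent to efficiency of the optimal solutions together with a weak-type estimate for their trade-offs (Theorem \ref{T2}). Both the rate in this estimate and the size of the exceptional set on a line are optimal (Theorem \ref{T3}). A version for general ordering cones in normed spaces is given in Theorem \ref{T4}. In a second part, we give conditions under which there are no exceptional reference points.

Our method has antecedents in constrained optimization. Clarke \cite{Cla} used monotonicity of the value function to show that inequality-constrained programs are calm for almost all right-hand sides. Benson and Morin \cite{BM}, and Huang and Yang \cite{HY} in the nonconvex case, related proper efficiency to the stability of particular constrained scalar problems. We use both ideas. The additional observation is that, for an arbitrary $g$, a translate of $f(X)$ lies in a sublevel set of the value function; see \eqref{shift}. Recently, Klemenc and Scagliotti \cite{KS} proved an almost-everywhere result of another kind: for almost every weight, all minimizers of a weighted sum have the same objective vector.

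Section \ref{Sp} fixes the notation and collects the tools. The almost-everywhere results and their sharpness are in Section \ref{Sa}. Section \ref{Se} deals with a prescribed reference point, and Section \ref{Sc} concludes.

\section{Terminology and notation}\label{Sp}

We write $e$ for the vector of ones and $e^i$ for the $i$-th unit vector. For $y,z\in\R^p$, the relations $y\leqq z$ and $y<z$ are componentwise. A function $W$ is nondecreasing if $y\leqq z$ implies $W(y)\le W(z)$, and nonincreasing if $-W$ is nondecreasing. We put $s^+=\max\{s,0\}$. The outer Lebesgue measure of a set $E$ is $|E|$. Differentiability is meant in the sense of Fr\'echet.

Unless stated otherwise, $g:\R^p\to\R\cup\{+\infty\}$ is lower semi-continuous and $\dom g=\{y:g(y)<+\infty\}$ is nonempty. As in \cite{ZS}, a function given on a closed set is extended by $+\infty$. The regular subdifferential at $y\in\dom g$ is
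\[
\hat\partial g(y)=\{\xi:\ g(y+h)\ge g(y)+\langle\xi,h\rangle+o(\|h\|)\}.
\]
By a \emph{subgradient of $g$} we mean an element of $\hat\partial g(y)$ for some $y\in\dom g$.

\begin{definition}[\cite{Geo}]
An efficient point $\bar x$ is \emph{properly efficient with constant $M>0$} if, whenever $x\in X$ and $f_i(x)<f_i(\bar x)$, some index $j$ satisfies
\[
f_i(\bar x)-f_i(x)\le M\big(f_j(x)-f_j(\bar x)\big).
\]
It is \emph{properly efficient} if this holds for some $M$.
\end{definition}

For $\bar x\in X$ and $s>0$, the largest gain available for a loss of at most $s$ is
\[
\tau(\bar x,s)=\sup\{f_i(\bar x)-f_i(x):\ 1\le i\le p,\ x\in X,\ f(x)\leqq f(\bar x)+se\}\in[0,+\infty].
\]
It is nondecreasing in $s$. For $\rho>0$ we set
\begin{align*}
\Gamma(\bar x)&=\sup_{s>0}\frac{\tau(\bar x,s)}{s},&
\Gamma_\rho(\bar x)&=\sup_{0<s\le\rho}\frac{\tau(\bar x,s)}{s},\\
\Gamma_0(\bar x)&=\limsup_{s\downarrow0}\frac{\tau(\bar x,s)}{s},&
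\kappa&=\limsup_{s\to\infty}\frac{\tau(\bar x,s)}{s}.
\end{align*}
For $M>0$ let $d^{i,M}=e-(M+1)e^i$. Directly from the definition,
\begin{equation}\label{dir}
\tau(\bar x,s)>Ms\ \Longrightarrow\ f(x)-f(\bar x)\leqq s\,d^{i,M}\ \text{ for some $x\in X$ and some $i$}.
\end{equation}

The next lemma separates the local obstruction to proper efficiency from the obstruction at infinity. This separation is familiar; compare \cite{Hen} and the proof of \cite[Lemma 4.2]{ZS}.

\begin{lemma}\label{L1}
\begin{enumerate}[(i)]
\item A point $\bar x$ is properly efficient with constant $M$ if and only if $\Gamma(\bar x)\le M$.
\item The number $\kappa$ does not depend on $\bar x$.
\item A point $\bar x$ is properly efficient if and only if $\Gamma_0(\bar x)<\infty$ and $\kappa<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Proper efficiency with constant $M$ gives $\tau(\bar x,s)\le Ms$ at once. Conversely, let $\Gamma(\bar x)\le M$. Then $\tau(\bar x,s)\to0$ as $s\downarrow0$, so $\bar x$ is efficient. If $f_i(x)<f_i(\bar x)$, then $s=\max_j(f_j(x)-f_j(\bar x))$ is positive and $f_i(\bar x)-f_i(x)\le\tau(\bar x,s)\le Ms$.

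(ii) With $c=\|f(\hat x)-f(\bar x)\|_\infty$ we have $\tau(\hat x,s)\le\tau(\bar x,s+c)+c$, and the two points can be interchanged.

(iii) If both numbers are finite, then $\tau(\bar x,s)/s$ is bounded for small and for large $s$. It is bounded in between because $\tau(\bar x,\cdot)$ is nondecreasing. The converse follows from (i).
\end{proof}

Thus $\kappa<\infty$ whenever \eqref{MO} has a properly efficient solution. Also, $\kappa=0$ whenever the objectives are bounded below.

We need three known tools. The first rests on the mean value inequality \cite{CL}, \cite[Chapter 3]{CLSW}: if $y\in\dom g$, $z\ne y$ and $r<g(z)-g(y)$, then some subgradient $\xi$ of $g$ satisfies $\langle\xi,z-y\rangle>r$.

\begin{lemma}[cf.\ \cite{CSW}]\label{L2}
Let $d\ne0$ and $c\in\R$. All subgradients of $g$ satisfy $\langle\xi,d\rangle\le c$ if and only if $g(y+td)\le g(y)+ct$ for all $y\in\dom g$ and $t>0$. In particular, for $\epsilon\ge0$, all subgradients satisfy $\xi\geqq\epsilon e$ if and only if
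\begin{equation}\label{mono}
g(y-d)\le g(y)-\epsilon\,e^Td\qquad\text{for all }y\in\dom g,\ d\geqq0.
\end{equation}
\end{lemma}

\begin{proof}
If $g(y+td)-g(y)>ct$, the mean value inequality gives a subgradient with $\langle\xi,d\rangle>c$. The converse follows from the definition of $\hat\partial g$. Finally, $\xi\geqq\epsilon e$ means that $\langle\xi,-d\rangle\le-\epsilon e^Td$ for all $d\geqq0$.
\end{proof}

The second tool is the theorem of Chabrillac and Crouzeix \cite{CC}: a nondecreasing function $\R^n\to\R$ is differentiable almost everywhere. For $n=1$ this is Lebesgue's theorem. We use it with infinite values allowed.

\begin{lemma}\label{L3}
Let $W:\R^n\to[-\infty,+\infty]$ be nondecreasing or nonincreasing. For almost every $y$ with $W(y)$ finite, $W$ is finite near $y$ and differentiable at $y$.
\end{lemma}

\begin{proof}
We may assume that $W$ is nondecreasing. Let $D$ be either $\{W<+\infty\}$ or $\{W=-\infty\}$. If $y\in\cl D$, then $y-te\in\Int D$ for all $t>0$. Hence the boundary of $D$ meets each line parallel to $e$ at most once, and it is null by Fubini's theorem. If $W(y)$ is finite and $y$ lies on neither boundary, then $W$ is finite near $y$. By monotonicity it is bounded near $y$. It therefore agrees near $y$ with one of the functions $\max\{-k,\min\{W,k\}\}$, $k\in\mathbb N$. Apply the theorem of \cite{CC} to each of these.
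\end{proof}

The third tool is the one-sided maximal inequality of Riesz \cite{Rie}. We include a proof because our functions may have jumps.

\begin{lemma}\label{L4}
Let $v:[0,b]\to\R$ be nonincreasing, let $\lambda>0$, and let $E$ be the set of $t\in[0,b)$ such that $v(t)-v(u)>\lambda(u-t)$ for some $u\in(t,b]$. Then $\lambda|E|\le v(0)-v(b)$.
\end{lemma}

\begin{proof}
Put $F(t)=v(t)+\lambda t$ and $m(t)=\inf_{[t,b]}F$, so that $E=\{F>m\}$. For $t'<t$, monotonicity of $v$ gives
\[
m(t)\ge m(t')\ge\min\{m(t),\,F(t)-\lambda(t-t')\}.
\]
Hence $m$ is nondecreasing and $\lambda$-Lipschitz, and it is constant on a left neighborhood of each point of $E\setminus\{0\}$. So $E$ is a Borel set and $m'=0$ almost everywhere on it. It follows that
\[
\lambda(b-|E|)\ge m(b)-m(0)\ge F(b)-F(0)=\lambda b+v(b)-v(0).\qedhere
\]
\end{proof}

\section{Scalarization and proper efficiency: Almost every reference point}\label{Sa}

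The scalarization of \eqref{MO} with reference point $a\in\R^p$ is
\begin{align}\label{Pa}
\nonumber (P_a):\quad&\min\ g(f(x)-a)\\
&\ \text{s.t.}\ x\in X.
\end{align}
Its value and its solution set are
\[
V(a)=\inf_{x\in X}g(f(x)-a),\qquad S(a)=\{x\in X:\ g(f(x)-a)=V(a)<+\infty\}.
\]
Note that $V(a)$ is finite when $S(a)\neq\emptyset$.

\begin{definition}
The function $g$ is \emph{pointwise positive} if each of its subgradients satisfies $\xi>0$. For $\epsilon>0$, it is \emph{$\epsilon$-positive} if each of its subgradients satisfies $\xi\geqq\epsilon e$.
\end{definition}

A function which is subdifferential-positive in the sense of \cite{ZS} is $\epsilon$-positive for some $\epsilon>0$. In particular, Theorem 3.1 of \cite{ZS} asserts that $S(0)$ consists of properly efficient points whenever $g$ is finite and $\epsilon$-positive. There are two independent obstacles to this.

\begin{example}\label{E1}
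The continuous function
\begin{equation}\label{g0}
g(y)=y_1+y_2+\sqrt{y_2^+}
\end{equation}
is $1$-positive on $\R^2$ by \eqref{mono}. Let $X=[0,1]$ and $f(x)=(-x,x^2)^T$. Then $g(f(x))=x^2$, so $S(0)=\{0\}$. Moving from $0$ to $x$ gains $x$ and loses $x^2$, so $0$ is not properly efficient. The last step of the proof in \cite{ZS} fails here because the subgradients are unbounded.
\end{example}

\begin{example}\label{E2}
Let $g(y)=y_1+y_2+\exp(y_2)$, which is smooth, convex and $1$-positive. Let $X=[0,\infty)$ and $f(x)=(-x^2,x)^T$. By coercivity, $S(a)\ne\emptyset$ for every $a$. But $\tau(0,s)=s^2$, so $\kappa=\infty$ and no point is properly efficient. Hence \cite[Corollary 3.1]{ZS} fails as well. A similar effect at infinity appears in \cite[Example 1]{Wei}.
\end{example}

The second obstacle is a property of the problem, and no choice of reference point removes it. Our first main result shows that the first obstacle is confined to a null set of reference points, even without a common lower bound on the subgradients.

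\begin{theorem}\label{T1}
Let $g$ be pointwise positive. For every problem \eqref{MO} there is a null set $N\subseteq\R^p$ with the following property. If $a\notin N$ and $\bar x\in S(a)$, then $\xi=-\nabla V(a)$ exists, belongs to $\hat\partial g(f(\bar x)-a)$, and
\begin{equation}\label{loc}
\Gamma_0(\bar x)\le\frac{e^T\xi}{\min_i\xi_i}-1.
\end{equation}
Consequently, if $\kappa<\infty$, then for almost every $a$ all optimal solutions of $(P_a)$ are properly efficient. This applies whenever \eqref{MO} has a properly efficient solution or its objectives are bounded below.
\end{theorem}

\begin{proof}
By Lemma \ref{L2}, $g$ is nondecreasing, so $V$ is nonincreasing. Let $N$ be the null set given by Lemma \ref{L3} for $V$. Fix $a\notin N$ and $\bar x\in S(a)$, and put $\bar y=f(\bar x)-a$ and $\xi=-\nabla V(a)$. Using $\bar x$ as a feasible point of $(P_{a-h})$, we get
\[
g(\bar y+h)\ge V(a-h)=g(\bar y)+\langle\xi,h\rangle+o(\|h\|).
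\]
Thus $\xi\in\hat\partial g(\bar y)$, and so $\xi>0$.

Next, use an arbitrary $x\in X$ as a feasible point for the reference point $a+f(x)-f(\bar x)$. Its objective value is $g(\bar y)$, and therefore
\begin{equation}\label{shift}
V\big(a+f(x)-f(\bar x)\big)\le V(a)\qquad\text{for all }x\in X.
\end{equation}
Let $M+1>e^T\xi/\min_i\xi_i$. If $\tau(\bar x,s)>Ms$, then \eqref{dir}, \eqref{shift} and the monotonicity of $V$ give $V(a+sd^{i,M})\le V(a)$ for some $i$. However, for each $i$,
\[
V(a+sd^{i,M})-V(a)=s\big((M+1)\xi_i-e^T\xi\big)+o(s),
\]
which is positive for small $s>0$. Hence $\tau(\bar x,s)\le Ms$ for all small $s$, and \eqref{loc} follows. The remaining assertions follow from Lemma \ref{L1}.
\end{proof}

It matters that $V$ is differentiated rather than $g$. The point $f(\bar x)-a$ can lie in the singular set of $g$ for an open set of reference points. For the same reason, positivity of the gradient almost everywhere does not suffice, even for a smooth and strictly increasing $g$.

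\begin{example}\label{E3}
Let $K\subseteq(0,1]$ be compact, nowhere dense and of positive measure. The function $k(u)=\int_0^u\dist(w,K)\,dw$ is strictly increasing on $\R$. For $r\ge0$ put
\[
\omega(r)=\min_{u\in K}\big(k(u)-k(u-r)\big).
\]
Then $\omega$ is continuous and nondecreasing, and it vanishes only at $0$. Let $h(s)=s^2/2$ for $s\ge0$ and $h(s)=-\int_0^{-s}\omega(r)\,dr$ for $s<0$. The function $g(y)=h(y_1)+y_2$ is continuously differentiable and strictly increasing in each variable. Its gradient is positive off the line $y_1=0$.

Take $X=[0,1]$ and $f(x)=(x,-k(x))^T$, and let $u\in K$. For $x\ge u$ we have $k(x)-k(u)\le(x-u)^2/2=h(x-u)$. For $x=u-r$ with $0<r\le1$ we have $k(x)-k(u)\le-\omega(r)\le h(-r)$. Hence $u\in S(a)$ whenever $a_1=u$. Moving from $u$ to $u-r$ gains $r$ and loses at most $r^2/2$, so $u$ is not properly efficient. Thus all of $K\times\R$ is exceptional, although $\kappa=0$.
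\end{example}

The second main result identifies the exact content of the hypothesis of \cite{ZS}.

\begin{theorem}\label{T2}
For $\epsilon>0$, the following are equivalent.
\begin{enumerate}[(i)]
\item The function $g$ is $\epsilon$-positive.
\item For every problem \eqref{MO} and every $a\in\R^p$, the points of $S(a)$ are efficient, and
\begin{equation}\label{weak}
\big|\{t\in[0,T]:\ \Gamma_\rho(\bar x)>M\text{ for some }\bar x\in S(a+te)\}\big|
\le\frac{V(a)-V(a+(T+\rho)e)}{\epsilon(M+1)}
\end{equation}
for all $T,\rho,M>0$ such that the two values of $V$ are finite.
\item Statement (ii) holds for all problems with exactly two feasible points.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Efficiency follows from \eqref{mono}. Let $b\in\R^p$, $\bar x\in S(b)$ and $s>0$. If $d=f(\bar x)+se-f(x)\geqq0$, then \eqref{mono} gives, for each $i$,
\[
V(b+se)\le g(f(x)-b-se)=g(f(\bar x)-b-d)\le V(b)-\epsilon d_i.
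\]
Taking the infimum over such $x$ and over $i$, we obtain
\begin{equation}\label{key}
V(b+se)\le V(b)-\epsilon\big(s+\tau(\bar x,s)\big).
\end{equation}
The function $v(t)=V(a+te)$ is nonincreasing and finite on $[0,T+\rho]$. If $t$ belongs to the set in \eqref{weak}, then \eqref{key} gives $v(t)-v(t+s)>\epsilon(M+1)s$ for some $s\in(0,\rho]$. Lemma \ref{L4} now yields \eqref{weak}.

The implication (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). We use problems with $X=\{0,z\}\subseteq\R^p$, $f(x)=x$ and $a=-y$, where $y\in\dom g$. The objective of $(P_{a+te})$ is then $g(y-te+x)$. If $0\ne z\leqq0$, the point $0$ is not efficient, so $g(y+z)<g(y)$. Thus $g$ is nondecreasing.

Suppose that $g$ is finite near $y$ and differentiable at $y$. Put $\xi=\nabla g(y)\geqq0$ and $\sigma=e^T\xi$. We claim that $\xi\geqq\epsilon e$.

First assume that $\sigma=0$. Take $z=T(e^1-e^2)$, $\rho=T$ and $M=1/2$, with $T$ small. Both feasible points have $\Gamma_\rho=1$, so the left side of \eqref{weak} equals $T$. The right side is $o(T)$ because $\xi=0$. This contradiction shows that $\sigma>0$.

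Let $\xi_i$ be a smallest component of $\xi$, and assume that $\xi_i<\epsilon$. Since $p\ge2$, we also have $\xi_i<\sigma$. We can therefore choose $M'>M>0$ and $\theta>0$ with
\[
(M'+1)\xi_i<\sigma,\qquad(1+\theta)\sigma<(M+1)\epsilon.
\]
Take $\rho=\theta T$ and $z=\rho\,d^{i,M'}$. Uniformly in $t\in[0,T+\rho]$, as $T\downarrow0$,
\[
g(y-te+z)-g(y-te)=\theta T\big(\sigma-(M'+1)\xi_i\big)+o(T).
\]
So for small $T$ the point $0$ solves $(P_{a+te})$ for all these $t$. Moreover, $\Gamma_\rho(0)=M'>M$. Then \eqref{weak} gives
\[
\epsilon(M+1)T\le g(y)-g\big(y-(1+\theta)Te\big)=(1+\theta)\sigma T+o(T),
\]
contrary to the choice of $\theta$. This proves the claim.

By Lemma \ref{L3}, $\nabla g$ exists and satisfies $\nabla g\geqq\epsilon e$ almost everywhere in $\dom g$. Fix $y\in\dom g$ and $d\geqq0$. For $u\geqq0$, the function $r\mapsto g(y-u-rd)$ is finite and nonincreasing on $[0,1]$. By Fubini's theorem, for almost every such $u$ its derivative is at most $-\epsilon e^Td$ for almost every $r$. The increment of a nonincreasing function is at most the integral of its derivative. Hence, for these $u$,
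\[
g(y-u-d)\le g(y-u)-\epsilon e^Td\le g(y)-\epsilon e^Td.
\]
Letting $u\to0$ and using lower semi-continuity, we obtain \eqref{mono}. By Lemma \ref{L2}, this is (i).
\end{proof}

In particular, for each $\epsilon$-positive $g$, the largest constant admissible in \eqref{weak} is the infimum of the components of its subgradients. The next corollary shows that a single scalar perturbation of the reference point is enough for such functions.

\begin{corollary}\label{C1}
Let $g$ be $\epsilon$-positive and let $a\in\R^p$.
\begin{enumerate}[(i)]
\item If $\kappa<\infty$ and $r\in\R^p$ satisfies $r>0$, then for almost every $t\in\R$ all points of $S(a+tr)$ are properly efficient.
\item Let $g$ be finite and let $f(X)$ have $\|\cdot\|_\infty$-diameter at most $D\in(0,\infty)$. Then, for $T,M>0$, all points of $S(a+te)$ are properly efficient with constant $M$, for every $t\in[0,T]$ outside a set of measure at most
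\[
\frac{V(a)-V(a+(T+D/M)e)}{\epsilon(M+1)}.
\]
This bound is $O(1/M)$ as $M\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) After rescaling $t$ we may assume that $r\geqq e$. Put $v(t)=V(a+tr)$. For $\bar x\in S(a+tr)$, monotonicity and \eqref{key} give $v(t+s)\le v(t)-\epsilon(s+\tau(\bar x,s))$. Hence $\Gamma_0(\bar x)<\infty$ whenever $v$ is differentiable at $t$. Now apply Lemmas \ref{L3} and \ref{L1}.

(ii) The function $V$ is finite, since $g$ is finite and nondecreasing and $f$ is bounded. As $\tau\le D$, the inequality $\tau(\bar x,s)>Ms$ forces $s<D/M$. Apply \eqref{weak} with $\rho=D/M$.
\end{proof}

Neither part can be improved, even for one fixed continuous semi-algebraic function.

\begin{theorem}\label{T3}
Let $g$ be given by \eqref{g0} and let $X=[0,1]$.
\begin{enumerate}[(i)]
\item For every null set $N\subseteq[0,1)$ there is a continuous $f:X\to\R^2$ such that, for each $t\in N$, the problem $(P_{te})$ has a unique solution, and this solution is not properly efficient.
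\item There is a continuous $f:X\to\R^2$ such that, for all $M\ge1$,
\[
\big|\{t\in[0,1]:\ \Gamma(\bar x)>M\text{ for some }\bar x\in S(te)\}\big|\ge\frac1{36M}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\varphi:[0,1]\to\R$ satisfy
\begin{equation}\label{hold}
0\le\varphi(x)-\varphi(t)\le\sqrt{x-t}\qquad(0\le t<x\le1),
\end{equation}
and put $f(x)=(-x-\varphi(x),\,x)^T$. Then
\[
g(f(x)-te)=-2t-\varphi(x)+\sqrt{(x-t)^+}.
\]
Hence $t\in S(te)$ for $t\in[0,1]$, and $t$ is the only solution if both inequalities in \eqref{hold} are strict. Comparing $t$ with $x\in(t,1]$, we see that
\begin{equation}\label{low}
\Gamma(t)\ge1+\frac{\varphi(x)-\varphi(t)}{x-t}.
\end{equation}

(i) Choose open sets $U_k\supseteq N$ with $|U_k|\le16^{-k}$. Put $\psi=\frac12+\sum_{k\ge1}\mathbf 1_{U_k}$ and $\varphi(x)=\int_0^x\psi$. Since $\|\psi\|_{L^2[0,1]}\le\frac12+\frac13<1$, the Cauchy--Schwarz inequality gives \eqref{hold} with strict inequalities. If $t\in N$, then for each $n$ we have $\psi\ge n$ near $t$. So $\Gamma(t)=\infty$ by \eqref{low}.

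(ii) Let $c$ be the Cantor function and let $\varphi=c/4$. On a triadic interval of length $3^{-k}$, the function $c$ increases by at most $2^{-k}$. If $3^{-k-1}<x-t\le3^{-k}$, it follows that $c(x)-c(t)\le4\cdot2^{-k-1}\le4\sqrt{x-t}$. Thus \eqref{hold} holds.

Consider the $2^k$ intervals which remain at stage $k$ of the Cantor construction. Let $t$ lie in the left third of one of them, and let $x$ be the right endpoint of that interval. Then $\varphi(x)-\varphi(t)\ge2^{-k-3}$ and $x-t\le3^{-k}$. By \eqref{low}, $\Gamma(t)>\frac18(3/2)^k$ on a set of measure $\frac13(2/3)^k$. The least $k$ with $(3/2)^k\ge8M$ satisfies $(3/2)^k<12M$, which gives the bound.
\end{proof}

The set $N$ in part (i) may be a dense $G_\delta$ subset of $[0,1)$. So the analogue of Corollary \ref{C1}(i) for Baire category is false.

The following methods are covered, with no assumption on \eqref{MO} other than $\kappa<\infty$.

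\begin{itemize}
\item \textbf{Augmented scalarizations.} Let $h$ be any nondecreasing lower semi-continuous function with nonempty domain. It may contain fixed charges, or concave penalties such as $\sum_i(y_i^+)^q$ with $0<q<1$. By \eqref{mono}, $h(y)+\epsilon e^Ty$ is $\epsilon$-positive, so Theorem \ref{T2} and Corollary \ref{C1}(i) apply. The function $h(y)+\sum_i\exp(y_i)$ need not be $\epsilon$-positive for any $\epsilon$. It is pointwise positive, because adding a smooth function shifts $\hat\partial h$ by its gradient. So Theorem \ref{T1} applies to it.

\item \textbf{Hybrid method} \cite{Eh}. For weights $\lambda>0$, one minimizes $\lambda^Tf(x)$ subject to $x\in X$ and $f(x)\leqq a$. Up to an additive constant, this is $(P_a)$ with $g(y)=\lambda^Ty$ for $y\leqq0$ and $g(y)=+\infty$ otherwise. This $g$ is $(\min_i\lambda_i)$-positive by \eqref{mono}. Every efficient point $\bar x$, proper or not, belongs to $S(f(\bar x))$. Nevertheless, on each line with positive direction almost every bound $a$ yields only properly efficient points, and \eqref{weak} holds. For this particular $g$, the qualitative statement is close to what the ideas of \cite{Cla} and \cite{BM,HY} give when combined.
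\end{itemize}

The argument along a line needs neither finite dimension nor the componentwise order. In the next theorem, $V$ and $S$ are defined as before. The conclusion is proper efficiency in the sense of Henig \cite{Hen}.

\begin{theorem}\label{T4}
Let $Z$ be a real normed space and let $K\subseteq Z$ be a convex cone containing $0$. Let $r\in\Int K$, and let $\ell$ be a continuous linear functional which is positive on $K\setminus\{0\}$. Suppose that $g:Z\to\R\cup\{+\infty\}$ satisfies $g(y-k)\le g(y)-\ell(k)$ for all $y\in Z$ and $k\in K$. Let $f:X\to Z$ be bounded and let $a\in Z$. Then for almost every $t\in\R$ and every $\bar x\in S(a+tr)$ there is a pointed convex cone $C$ with
\[
K\setminus\{0\}\subseteq\Int C,\qquad f(X)\cap(f(\bar x)-C)=\{f(\bar x)\}.
\]
\end{theorem}

\begin{proof}
The function $v(t)=V(a+tr)$ is nonincreasing. By Lemma \ref{L3}, it suffices to consider $\bar x\in S(a+tr)$ where $v$ is finite near $t$ and differentiable at $t$. Let $z=f(x)-f(\bar x)$ and $s>0$ satisfy $sr-z\in K$. Then
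\[
v(t+s)\le g\big(f(\bar x)-a-tr-(sr-z)\big)\le v(t)-\ell(sr-z)\le v(t)+\ell(z).
\]
Hence there is $L>0$ with $-\ell(z)\le Ls$ for all such pairs $(z,s)$. For small $s$ this follows from differentiability, and for the other $s$ from the boundedness of $f$.

Put $\mu(z)=\inf\{s>0:sr-z\in K\}$ for $z\in Z$. This is the Minkowski functional of the convex neighborhood $r-K$ of $0$, so it is continuous and sublinear. It vanishes on $-K$. Thus $\psi=\ell+L\mu$ is continuous and sublinear, nonnegative on $f(X)-f(\bar x)$, and negative on $-K\setminus\{0\}$. Take $C=\{z:\psi(-z)<0\}\cup\{0\}$. This cone is pointed because $\psi(z)+\psi(-z)\ge0$.
\end{proof}

\section{Proper efficiency at a prescribed reference point}\label{Se}

We now give conditions which exclude exceptional reference points. They rely on the classical principle of monotonicity with respect to an enlarged cone \cite{Hen,Kal,Wei}. The first result repairs Theorem 3.1 and Corollary 3.1 of \cite{ZS}. Its differentiable case needs no common lower bound on the gradients.

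\begin{theorem}\label{T5}
Let $\kappa<\infty$, $\bar x\in S(a)$ and $\bar y=f(\bar x)-a$. Assume one of the following conditions:
\begin{enumerate}[(i)]
\item $g$ is $\epsilon$-positive and $L=\limsup_{s\downarrow0}\big(g(\bar y+se)-g(\bar y)\big)/s$ is finite;
\item $g$ is nondecreasing and differentiable at $\bar y$, with $\nabla g(\bar y)>0$.
\end{enumerate}
Then $\bar x$ is properly efficient.
\end{theorem}

\begin{proof}
In both cases there is $M>0$ with $g(\bar y+sd^{i,M})<g(\bar y)$ for all $i$ and all small $s>0$. In case (i), take $\epsilon(M+1)>L$ and use $g(\bar y+sd^{i,M})\le g(\bar y+se)-\epsilon(M+1)s$. In case (ii), take $M$ so large that $\langle\nabla g(\bar y),d^{i,M}\rangle<0$ for all $i$.

If $\tau(\bar x,s)>Ms$ for such an $s$, then \eqref{dir} and monotonicity give a point $x$ with $g(f(x)-a)<g(\bar y)$. This is impossible. So $\Gamma_0(\bar x)\le M$, and Lemma \ref{L1} applies.
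\end{proof}

For a guarantee valid for all problems, what matters is the ratio between the components of a subgradient.

\begin{theorem}\label{T6}
For $M>0$, the following are equivalent.
\begin{enumerate}[(i)]
\item For every problem \eqref{MO} and every $a$, all points of $S(a)$ are properly efficient with constant $M$.
\item We have $g(y-te)<g(y)$ for all $y\in\dom g$ and $t>0$, and each subgradient of $g$ satisfies
\[
0\le e^T\xi\le(M+1)\min_i\xi_i.
\]
\end{enumerate}
If $g$ is convex, then all points of $S(a)$ are properly efficient, for every problem and every $a$, if and only if (ii) holds for some $M$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $y\in\dom g$, $X=\{0,z\}$, $f(x)=x$ and $a=-y$. If $z=-te$ or $z=td^{i,M'}$, with $t>0$ and $M'>M$, then $\Gamma(0)>M$. Hence $g(y+z)<g(y)$. By Lemma \ref{L2}, each subgradient satisfies $e^T\xi\ge0$ and $e^T\xi\le(M'+1)\xi_i$. Now let $M'\downarrow M$.

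(ii)$\Rightarrow$(i). By Lemma \ref{L2}, $g$ is nondecreasing and does not increase in the directions $d^{i,M}$. Let $\bar x\in S(a)$ and $\bar y=f(\bar x)-a$, and suppose that $\Gamma(\bar x)>M$. Then $f(x)\leqq f(\bar x)+se$ and $f_i(\bar x)-f_i(x)>Ms$ for some $x$, $i$ and $s>0$. For $s'$ slightly larger than $s$, we have $f(x)-f(\bar x)<s'd^{i,M}$. So, for small $t>0$,
\[
g(f(x)-a)\le g(\bar y-te+s'd^{i,M})\le g(\bar y-te)<g(\bar y),
\]
a contradiction.

Finally, let $g$ be convex and suppose that optimal solutions are always properly efficient. The choice $z=-te$ above gives the strict decrease in (ii) and $e^T\xi\ge0$. Fix $y\in\dom g$, and take $X=\{z:g(y+z)\ge g(y)\}$, $f(x)=x$ and $a=-y$. Then $0\in S(a)$, so we can choose $M>\Gamma(0)$. No point $sd^{i,M}$ with $s>0$ belongs to $X$. For any $\xi\in\hat\partial g(w)$, convexity therefore gives
\[
g(y)>g(y+sd^{i,M})\ge g(w)+\langle\xi,\,y+sd^{i,M}-w\rangle.
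\]
Letting $s\to\infty$, we get $\langle\xi,d^{i,M}\rangle\le0$ for all $i$. Thus (ii) holds.
\end{proof}

The four methods treated in \cite{ZS} are recovered as follows, with weights $\lambda>0$. Proper efficiency is known for each of them. For the first three, Theorem \ref{T6} gives the least constant valid for all problems.

\begin{itemize}
\item \textbf{Weighted sum method} \cite{Geo}. For $g(y)=\lambda^Ty$, the constant is $e^T\lambda/\min_i\lambda_i-1$.

\item \textbf{Conic scalarization} \cite{Kas}. Let $g(y)=\lambda^Ty+\alpha\|y\|_1$ with $0\le\alpha<\min_i\lambda_i$. The subgradients fill the box $\lambda+[-\alpha,\alpha]^p$. The constant is $\max_i\sum_{j\ne i}(\lambda_j+\alpha)/(\lambda_i-\alpha)$.

\item \textbf{Modified Tchebycheff method} \cite{Kal,ZS}. Let $g(y)=\max_i\lambda_iy_i+\alpha e^Ty$ with $\alpha>0$. The subgradients fill the convex hull of the vectors $\lambda_je^j+\alpha e$. The constant is $p-1+\max_j\lambda_j/\alpha$.

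\item \textbf{Compromise programming} \cite{Gea}. Let $g(y)=\sum_i\lambda_i(y_i^+)^q$ with $q>1$, and let $a_i<\inf_Xf_i$ for all $i$. Then $\kappa=0$ and $f(\bar x)-a>0$, so Theorem \ref{T5}(ii) applies.
\end{itemize}

\section{Conclusion}\label{Sc}

Positive subgradients do not force proper efficiency at a given reference point. They do force it at almost every reference point, for every problem that has a properly efficient solution. A common lower bound on the subgradients corresponds exactly to efficiency together with the estimate \eqref{weak}, whose constant and rate are optimal. A trade-off bound valid for all problems and all reference points is governed instead by the ratios between the components of the subgradients.

\end{document}
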